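\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cF{\mathcal F}
\newcommand\bigO{\mathcal O}
\newcommand\E{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand\sd{\mathbin{\triangle}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\begin{document}
\title{Counting Tuples to Compare Clusterings\\ with Overlaps and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When clusters overlap, a comparison measure that examines pairs of objects can give a perfect score to two different clusterings.
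We determine how many objects must be examined at a time for near-perfect agreement to force the clusters themselves to match.
We define a similarity $S_t$ from $t$-tuples of objects, whose complement satisfies the triangle inequality.
If every object is in at most $k$ ground truth clusters, $s=\lfloor\log_2k\rfloor+1$ and $t\ge s+1$, then every clustering with $S_t\ge1-\eps$ has best-match Jaccard score $F^*_{wo}\ge1-\bigO(\eps^{1/s})$, with an absolute constant.
Neither the tuple size nor the exponent can be improved.
If the overlap is unrestricted but the ground truth (with the empty set added) has VC dimension at most $v$, then tuples of size $v+1$ are sufficient, and in the worst case necessary, and the supremum of the valid exponents lies between $1/(2v+2)$ and $1/(v+1)$.
These bounds assume nothing about the detected clustering, and do not depend on the number of objects, the number of clusters, or the cluster sizes.
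\end{abstract}

\section{Introduction}
A clustering algorithm is often evaluated by comparing its output with a ground truth.
Set-matching measures do this by looking for a counterpart of each cluster.
Other measures, such as the Omega index~\cite{omega} and the Element-Centric Similarity (ECS)~\cite{ecs}, never match clusters, and instead compare how pairs of objects are grouped.
Pairs determine a partition, but they do not determine an overlapping clustering.
DeWolfe, Pra\l{}at and Th\'eberge~\cite{source} observe that the ECS cannot tell a block design from one large cluster.
They propose the set-matching score $F^*_{wo}$, which separates distinct clusterings and accounts for outliers, and they show that its complement violates the triangle inequality.

This raises a basic question.
\emph{When does agreement on most small groups of objects imply that two clusterings have nearly the same clusters?}
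In this paper, we answer it for a measure $S_t$ built from $t$-tuples, and show that no measure built from the same information on smaller tuples can do as well.
If each object is in at most $k$ ground truth clusters, the required tuple size is $\lfloor\log_2k\rfloor+2$, and we find the exact exponent relating the two notions of agreement (Theorem~\ref{thm:overlap}).
For example, triples suffice when $k\le3$ and quadruples when $k\le7$.
With no bound on the overlap, the required tuple size is governed by the Vapnik--Chervonenkis (VC) dimension of the ground truth, and we find the exponent up to a factor of two (Theorem~\ref{thm:vc}).
For a class of ground truths closed under deleting objects and clusters, some fixed tuple size works if and only if this dimension is bounded (Corollary~\ref{cor:class}).

\section{Related Work}
For partitions, Meil\u{a}~\cite{meila} proves local equivalences between the misclassification error, the Hamming (Rand) distance and the $\chi^2$ distance.
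Hubert and Arabie~\cite{ari} consider triples of objects, and Gates~\cite{gates} develops a hierarchy of tuple-counting measures, again for partitions.
For overlapping clusterings, the Omega index~\cite{omega} and the co-membership measures of Rabbany and Za\"iane~\cite{rabbany} use pairs.
Our measure takes its inverse-size weights from the ECS~\cite{ecs}, and gives partial credit in the spirit of the Soft Omega index~\cite{lutov}.

The ambiguity of pair counts is studied in~\cite{twins}, and recovery from pairs under structural or random models in~\cite{queries,bresler}.
The case of \emph{exact} agreement on tuples is classical.
Frankl and Pach~\cite{franklpach} show that a non-zero null $t$-design involves at least $2^{t+1}$ sets, with the parity construction attaining the bound.
The logarithmic threshold for exact agreement and our extremal examples come from this theory.
What we add is stability, uniformly over the number and sizes of the clusters.

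The closest quantitative work that we know is in learning theory.
Yang, Hanneke and Carbonell~\cite{yhc1,yhc2} show that a distribution on a class of VC dimension $d$ is determined by its restrictions to $d$ random points, and give rates for estimating it.
In their setting, both distributions lie on the class and points are sampled from one fixed distribution, so the error in a set is measured against the whole domain.
That scale is too coarse when there are many small clusters.
We need errors measured against the cluster sizes, for all sizes at once, and we cannot assume that an algorithm's output lies in any class.
Lemma~\ref{lem:reduce} extends their reduction through a missing pattern to this setting.

Finally, we use two standard techniques.
Lemmas~\ref{lem:sample} and~\ref{lem:edges} adapt the one-inclusion graph bound~\cite{hlw}, and Haussler's shifting and weighting arguments for it~\cite{haussler}, to signed weights.
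The last step of Lemma~\ref{lem:scale} is the double sampling argument for $\eps$-nets~\cite{nets}.

\section{The Method}
Let $X$ be a set of $n\ge1$ objects.
As in~\cite{source}, a \textit{clustering} is a set, possibly empty, of non-empty subsets of $X$.
Throughout, $\cC$ is the ground truth and $\cD$ is the detected clustering.
We write $V(\cC)$ for the union of the clusters, $O(\cC)=X\setminus V(\cC)$ for the \textit{outliers}, and
\[
M(\cC)=\sum_{C\in\cC}|C|,\qquad M=M(\cC)+M(\cD).
\]
The \textit{overlap} of $\cC$ is the largest number of clusters containing one object.
A family $\cF$ \textit{shatters} a set $T$ if every subset of $T$ is a trace $E\cap T$ with $E\in\cF$, and its VC dimension is the largest size of a shattered set.
The \textit{dimension} of $\cC$ is the VC dimension of $\cC\cup\{\emptyset\}$.
Each object of a shattered set of size $v$ is in at least $2^{v-1}$ clusters, so overlap $k\ge1$ implies dimension at most $\lfloor\log_2k\rfloor+1$.

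First, we recall the set-matching score of~\cite{source}.
Let $F^*(A,B)=|A\cap B|/|A\cup B|$ and
\begin{gather*}
\hat F^*_w(\cC,\cD)=\sum_{C\in\cC}\frac{|C|}{M(\cC)}\max_{D\in\cD}F^*(C,D),\\
\hat F^*_{wo}(\cC,\cD)=\frac{|O(\cC)|}{n}F^*\big(O(\cC),O(\cD)\big)+\frac{|V(\cC)|}{n}\hat F^*_w(\cC,\cD),
\end{gather*}
where an empty maximum is $0$ and terms of weight $0$ are omitted.
Then $F^*_{wo}(\cC,\cD)$ is the average of $\hat F^*_{wo}(\cC,\cD)$ and $\hat F^*_{wo}(\cD,\cC)$.

Our theorems also control a stricter, one-to-one form of matching.
Pad both clusterings with empty sets to length $|\cC|+|\cD|$.
The \textit{matching distance} is
\[
W(\cC,\cD)=\min\sum_i|C_i\sd D_i|,
\]
where the minimum is over all orderings of the two padded lists.
It counts the moves of one object into or out of one cluster that turn one list into the other.
We put $w=W/M\in[0,1]$.

Next, we describe what a measure may learn from a tuple.
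For $T\in X^t$ (repeated entries are allowed), let $a_1(T)\le a_2(T)\le\cdots$ be the sizes of the clusters of $\cC$ that contain every entry of $T$, followed by $\infty,\infty,\dots$.
Define $b_i(T)$ in the same way for $\cD$.
The clusterings are \textit{$t$-equivalent} if these lists agree for every $T\in X^t$.
A measure has \textit{order $t$} if its value is unchanged when either clustering is replaced by a $t$-equivalent one.
The Omega index and the ECS (without hierarchy weights) have order $2$.

Finally, for $t\ge2$, we let a cluster $C$ give weight $|C|^{1-t}$ to each of its $|C|^t$ tuples.
Its total weight is then $|C|$, as in $\hat F^*_w$.
With $\infty^{1-t}=0$ and sums over $T\in X^t$ and $i\ge1$, define
\[
J_t(\cC,\cD)=\frac{\sum_{T,i}\min\{a_i(T)^{1-t},b_i(T)^{1-t}\}}{\sum_{T,i}\max\{a_i(T)^{1-t},b_i(T)^{1-t}\}}.
\]
The outlier aware similarity is
\[
S_t(\cC,\cD)=\frac{|O(\cC)\cap O(\cD)|}{n}+\frac{|V(\cC)\cap V(\cD)|}{n}\,J_t(\cC,\cD).
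\]
This measure has order $t$, and for partitions $S_2=\mathrm{ECS}/(2-\mathrm{ECS})$.
It is convenient to work with the total and relative disagreement
\[
d_t=\sum_{T,i}\big|a_i(T)^{1-t}-b_i(T)^{1-t}\big|,\qquad \eps_t=\frac{d_t}{M}\in[0,1].
\]
Since the weights sum to $M(\cC)$ and $M(\cD)$, we have $J_t=(1-\eps_t)/(1+\eps_t)$, and
\begin{equation}\label{eq:basic}
\eps_t\le1-J_t\le2\eps_t,\qquad |M(\cC)-M(\cD)|\le d_t.
\end{equation}
If both clusterings are empty, we set $J_t=1$ and $w=\eps_t=0$.

\section{Properties}
We begin with properties that hold for all clusterings.

\begin{prop}\label{prop:basic}
Let $t\ge2$.
\begin{enumerate}
\item $S_t$ is label invariant and symmetric, takes values in $[0,1]$, and has $S_t(\cC,\cC)=1$. It distinguishes outliers from single object clusters.
\item $1-S_t$ satisfies the triangle inequality.
\item $d_t\le(2t-1)W$, and $|S_t(\cC,\cD)-S_t(\cC',\cD)|\le2t\,W(\cC,\cC')/n$ for every clustering $\cC'$.
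\item $S_t$ can be estimated within $\delta$, with probability at least $0.99$, from $\bigO(\delta^{-2})$ sampled tuples.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:prelim}.
The list omits the requirement that only identical clusterings score $1$.
No measure of fixed order can meet it on all clusterings.

\begin{prop}\label{prop:parity}
For every $t\ge1$, there are two $t$-equivalent clusterings of $2t+2$ objects, each with overlap $2^{t-1}$ and dimension at most $t$, for which $F^*_{wo}=t/(t+2)$.
\end{prop}
\begin{proof}
Let $r=t+1$ and $X=\{1,\dots,r\}\times\{0,1\}$.
For $z\in\{0,1\}^r$, let $C_z=\{(i,z_i):1\le i\le r\}$.
Put $C_z$ in $\cC$ if $z$ has even weight, and in $\cD$ otherwise.
Each object is in $2^{r-2}$ clusters of each clustering, which gives the overlap and the bound on the dimension.
Any $t$-tuple avoids both $(i,0)$ and $(i,1)$ for some $i$.
Flipping $z_i$ is then a size-preserving bijection between the clusters of $\cC$ and of $\cD$ that contain the tuple.
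Finally, there are no outliers, and every best match has $F^*=(r-1)/(r+1)$.
\end{proof}

Thus, for overlap at most $k$, no measure of order $\lfloor\log_2k\rfloor+1$ separates all clusterings.
Our first theorem shows that one more object is enough, even when the agreement is only approximate.

\begin{thm}\label{thm:overlap}
Let $\cC$ have overlap at most $k$, where $k\ge1$, and let $s=\lfloor\log_2k\rfloor+1$.
For every $t\ge s+1$ and every clustering $\cD$,
\[
\frac{\eps_t}{2t-1}\le w\le580\,\eps_t^{1/s}
\qquad\text{and}\qquad
1-F^*_{wo}\le1750\,(1-S_t)^{1/s}.
\]
\end{thm}

The proof is in Appendix~\ref{app:overlap}.
We have not tried to optimize the constants.
Some natural ground truths, such as deep hierarchies, have very large overlap.
Our second theorem shows that the overlap is not the real obstacle.

\begin{thm}\label{thm:vc}
For every integer $v\ge1$ and every $0<\gamma<1/(2v+2)$, there is a constant $c=c(v,\gamma)$ with the following property.
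Let $\cC$ have dimension at most $v$.
For every $t\ge v+1$ and every clustering $\cD$,
\[
\frac{\eps_t}{2t-1}\le w\le c\,\eps_t^{\gamma}
\qquad\text{and}\qquad
1-F^*_{wo}\le c\,(1-S_t)^{\gamma}.
\]
\end{thm}

The proof is in Appendix~\ref{app:vc}.
By Proposition~\ref{prop:parity}, the condition on $t$ cannot be weakened.

\begin{remark}
If $\cC$ has dimension less than $t$, then $S_t(\cC,\cD)=1$ only when $\cD=\cC$.
Hence $1-S_t$ is a metric on the clusterings of dimension less than $t$, which include those of overlap less than $2^{t-1}$.
\end{remark}

Call a class of clusterings \textit{hereditary} if it is closed under deleting clusters and under restricting to a subset of the objects (empty and repeated clusters are discarded).

\begin{cor}\label{cor:class}
For a hereditary class, the following are equivalent.
\begin{enumerate}
\item The clusterings in the class have bounded dimension.
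\item There are $t\ge2$ and $c,\gamma>0$ such that $1-F^*_{wo}\le c(1-S_t)^\gamma$ for every $\cC$ in the class and every $\cD$.
\item Some measure of finite order gives two members of the class on the same objects the score $1$ if and only if they are equal.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:vc} shows that (1) implies (2).
Since $F^*_{wo}=1$ only for equal clusterings, (2) implies (3) with the measure $S_t$.
If the dimension is unbounded, then for every $t$ the class contains the clustering of all non-empty subsets of $2t+2$ objects.
It therefore contains a copy of the pair in Proposition~\ref{prop:parity}, and (3) fails.
\end{proof}

The cluster sizes in $S_t$ let us treat small and large clusters together.
At a single scale, plain counts like those of the Omega index are enough.
Let $m_\cC(T)$ be the number of clusters of $\cC$ containing a set $T$.

\begin{prop}\label{prop:counts}
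Let $v$, $\gamma$ and $\cC$ be as in Theorem~\ref{thm:vc}, and suppose that every cluster of $\cC$ and $\cD$ has size at most $\sigma$, where $\sigma\ge1$.
Let $Z=|\cC|+|\cD|>0$.
Then, for a constant $c$ depending only on $v$ and $\gamma$,
\[
\frac{W(\cC,\cD)}{\sigma Z}\le c\left(\frac1Z\sum_{\substack{T\subseteq X\\1\le|T|\le v+1}}\frac{|m_\cC(T)-m_\cD(T)|}{\sigma^{|T|}}\right)^{\gamma}.
\]
\end{prop}

Theorem~\ref{thm:vc} and Proposition~\ref{prop:counts} rest on a lemma that limits how much disagreement can be hidden by subsampling the objects.
For $h:2^X\to\mathbb R$, let $\|h\|=\sum_E|h(E)|$.
For $Y\subseteq X$, let $h_Y(U)$ be the sum of $h(E)$ over all $E$ with $E\cap Y=U$.
Call $h$ \textit{$v$-admissible} if $\sum_Eh(E)=0$ and the family $\{E:h(E)<0\}$ shatters no set of size $v+1$.
Let $Y_p$ contain each object independently with probability $p$.

\begin{lem}\label{lem:sample}
If $h$ is $v$-admissible and $0<q\le p\le1$, then
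\[
\E\|h_{Y_q}\|\ge(q/p)^{2v+1}\,\E\|h_{Y_p}\|.
\]
\end{lem}

\begin{remark}
Let $\mu$ be a distribution on a family of VC dimension $v$, and let $\nu$ be any distribution on $2^X$.
By Lemma~\ref{lem:sample}, keeping each object with probability $q$ preserves, in expectation, at least a fraction $q^{2v+1}$ of their total variation distance, whatever the size of $X$.
\end{remark}

\section{Examples}

\subsection{Limits on the Exponent}
Adding a common core to the parity construction makes it hard to detect with tuples of any fixed size.

\begin{prop}\label{prop:exponent}
For all integers $L\ge r\ge1$, there are two clusterings with $2^{r-1}$ clusters each such that, for every $t\ge2$,
\[
w=\frac1L,\qquad 1-F^*_{wo}\ge\frac2{L+1},\qquad \eps_t\le\Big(\frac tL\Big)^r,\qquad 1-S_t\le4\Big(\frac tL\Big)^r.
\]
\end{prop}
\begin{proof}
Take the clusters $C_z$, $z\in\{0,1\}^r$, from Proposition~\ref{prop:parity}, and add the same $L-r$ new objects to all of them.
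Then $M=2^rL$.
Pairing a cluster with an empty set costs $L\ge1$, and pairing two clusters costs at least $2$, so $W\ge2^r$.
Flipping $z_1$ attains this bound.
Every best match has $F^*=(L-1)/(L+1)$, and there are no common outliers.

As before, a tuple has equal lists unless it meets all $r$ pairs $\{(i,0),(i,1)\}$.
Each cluster contains at most $t^rL^{t-r}$ such tuples, so $d_t\le M(t/L)^r$.
If $r\ge2$, there are no outliers and $1-S_t\le2\eps_t$.
If $r=1$, Proposition~\ref{prop:basic} gives $1-S_t\le4t/(L+1)$.
\end{proof}

With $r=s$, the overlap is at most $2^{s-1}\le k$.
Letting $L\to\infty$ shows that, for every fixed $t$, the exponent $1/s$ is the largest possible in both upper bounds of Theorem~\ref{thm:overlap}.
With $r=v+1$, the family $\cC\cup\{\emptyset\}$ has $2^v+1<2^{v+1}$ members, so $\cC$ has dimension at most $v$.
Hence no exponent above $1/(v+1)$ is possible in Theorem~\ref{thm:vc}.

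\subsection{Common Types of Ground Truth}
In a hierarchy, any two clusters are nested or disjoint.
The traces $\{x,y\}$ and $\{y,z\}$ on $\{x,y,z\}$ cannot both occur, so the dimension is at most $2$.
Euclidean balls in $\mathbb R^d$ have VC dimension $d+1$~\cite{dudley}.
The two theorems therefore give the following guarantees.
In every row, outliers are allowed and the detected clustering is arbitrary.

\begin{center}
\begin{tabular}{lll}
\toprule
Ground truth & Sufficient tuple size & Exponent\\
\midrule
Disjoint clusters & $2$ & $1$\\
Overlap at most $3$ & $3$ & $1/2$\\
Overlap at most $7$ & $4$ & $1/3$\\
Hierarchy of any depth & $3$ & any $\gamma<1/6$\\
Balls in $\mathbb R^d$ with any overlap & $d+2$ & any $\gamma<1/(2d+4)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
We showed that near-perfect agreement on tuples forces near-perfect set-matching once the tuple size exceeds the dimension of the ground truth.
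For bounded overlap, both the tuple size and the exponent are exact.
For bounded dimension, the tuple size is exact but a factor of two in the exponent remains open.
We also do not know whether Theorem~\ref{thm:vc} holds when the weights on each tuple are summed, as in the ECS, before they are compared.

\appendix

\section{Preliminaries and Proof of Proposition~\ref{prop:basic}}\label{app:prelim}
For $h,\varphi:2^X\to\mathbb R$, write $\ip h\varphi=\sum_Eh(E)\varphi(E)$ and
\[
\hat h(T)=\sum_{E\supseteq T}h(E).
\]
When $T$ is a tuple, we apply this to its set of entries.
Let $f=\one_\cD-\one_\cC$.
For $\sigma>0$, $i\in\{0,1,2\}$ and non-empty $E$, define
\[
f_{i,\sigma}(E)=f(E)\,(|E|/\sigma)^i\,\one[|E|\le\sigma],
\]
and choose $f_{i,\sigma}(\emptyset)$ so that the values sum to $0$.
These functions vanish when $\sigma<1$.
Put
\[
I_{i,j}=\int_0^\infty\sigma^{-j}\sum_{T\in X^j}|\hat f_{i,\sigma}(T)|\,d\sigma.
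\]
We have $|a^{1-t}-b^{1-t}|=(t-1)\int_0^\infty\sigma^{-t}\big|\one[a\le\sigma]-\one[b\le\sigma]\big|\,d\sigma$.
Since the lists are sorted, for fixed $T$ and $\sigma$ all non-zero differences $\one[b_i(T)\le\sigma]-\one[a_i(T)\le\sigma]$ have the same sign, and they sum to $\hat f_{0,\sigma}(T)$.
Thus,
\begin{equation}\label{eq:integral}
d_t=(t-1)I_{0,t}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Part 1 follows from the definition; in particular, $S_t<1$ whenever $O(\cC)\ne O(\cD)$.

For part 2, the Jaccard distance $1-\sum\min/\sum\max$ between non-negative vectors is a metric with values in $[0,1]$~\cite{steinhaus}.
Give an object the cost $0$ if it is an outlier in both clusterings, $1$ if it is an outlier in exactly one, and $1-J_t$ otherwise.
This cost satisfies the triangle inequality, because it amounts to adding one point at distance $1$ from all others.
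Its average over $X$ is $1-S_t$.

For part 3, formula~\eqref{eq:integral} extends $d_t$ to a seminorm of $f$ that ignores $f(\emptyset)$.
Away from $\emptyset$, the function $f$ is a sum of $W$ terms $\pm(\one_{\{A\cup\{x\}\}}-\one_{\{A\}})$ with $x\notin A$.
Such a term has seminorm $1$ if $A=\emptyset$.
If $|A|=a\ge1$, its seminorm is
\[
2a+1-\frac{2a^t}{(a+1)^{t-1}}=1+2a\left(1-\Big(\frac a{a+1}\Big)^{t-1}\right)\le2t-1.
\]
So $d_t\le(2t-1)W$.
Also $|V(\cC)\sd V(\cD)|\le W$ and $|V(\cC)\cap V(\cD)|\le M/2$, so~\eqref{eq:basic} gives $1-S_t\le(W+d_t)/n\le2tW/n$.
Apply this to $\cC$ and $\cC'$, and use part 2.

For part 4, we may assume that $\cC\ne\emptyset$.
Choose $C\in\cC$ with probability $|C|/M(\cC)$, and then $T\in C^t$ uniformly.
Let $i$ be the position of $C$ in the list of $T$, with ties broken in a fixed order.
The variable $\min\{1,(a_i(T)/b_i(T))^{t-1}\}$ lies in $[0,1]$ and has mean $\Lambda/M(\cC)$, where $\Lambda$ is the numerator of $J_t$.
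Now $J_t=\Lambda/(M-\Lambda)$ is a $(4/M)$-Lipschitz function of $\Lambda\in[0,M/2]$.
Truncate the resulting estimate of $\Lambda$ to this interval and apply Chebyshev's inequality.
\end{proof}

Part 3 gives the lower bound on $w$ in both theorems.
By the next lemma, their bounds on $F^*_{wo}$ follow from their upper bounds on $w$.

\begin{lem}\label{lem:transfer}
If $w\le c\,\eps_t^\gamma$ with $0<\gamma\le1$, then $1-F^*_{wo}\le(3c+2)(1-S_t)^\gamma$.
\end{lem}
\begin{proof}
Let $\alpha=|V(\cC)\sd V(\cD)|/n$ and $\beta=|V(\cC)\cap V(\cD)|/n$.
By~\eqref{eq:basic}, $1-S_t\ge\alpha+\beta\eps_t$.
For a cluster $C$ and any set $D$, we have $|C|(1-F^*(C,D))\le|C\sd D|$.
Also $M(\cC)\ge(M-W)/2$.
So, if $\cC\ne\emptyset$,
\[
1-\hat F^*_w(\cC,\cD)\le\min\{1,W/M(\cC)\}\le3w,
\]
as one sees by treating $w\le1/3$ and $w>1/3$ separately.
The outlier term loses at most $|O(\cC)\sd O(\cD)|/n=\alpha$, and $|V(\cC)|/n\le\alpha+\beta$.
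Hence $1-\hat F^*_{wo}(\cC,\cD)\le2\alpha+3\beta w$, and the same holds in the other direction.
Finally, $2\alpha+3\beta w\le2\alpha^\gamma+3c(\beta\eps_t)^\gamma$.
\end{proof}

Call $\varphi:2^X\to\mathbb R$ a \textit{test function} if $\varphi(\emptyset)=0$ and $\varphi(B)-\varphi(A)\le|B\setminus A|$ for all $A,B$.
Such a function is monotone, and $0\le\varphi(E)\le|E|$.

\begin{lem}\label{lem:dual}
There is a test function $\varphi$ with
\[
W\le M(\cC)-M(\cD)+2\ip f\varphi\le d_t+2\ip f\varphi.
\]
\end{lem}
\begin{proof}
Since $|C\sd D|=|C|-|D|+2|D\setminus C|$, we have $W=M(\cC)-M(\cD)+2W'$, where $W'=\min\sum_i|D_i\setminus C_i|$ over orderings of the padded lists.
By linear programming duality for the assignment problem, there are numbers $u_i$ and $u'_j$ with $u'_j-u_i\le|D_j\setminus C_i|$ and $\sum_ju'_j-\sum_iu_i=W'$.
Let $\varphi_0(E)=\min_i(u_i+|E\setminus C_i|)$.
Then $\varphi_0(D_j)\ge u'_j$, $\varphi_0(C_i)\le u_i$, and $\varphi=\varphi_0-\varphi_0(\emptyset)$ is a test function.
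The padded lists have equal length, so $\ip f\varphi\ge W'$.
The second inequality follows from~\eqref{eq:basic}.
\end{proof}

\begin{lem}\label{lem:hardy}
For $t\ge2$, we have $I_{1,1}\le d_t$, $I_{0,j}\le d_t$ for $2\le j\le t$, and $I_{2,j}\le2d_t$ for $1\le j\le t$.
\end{lem}
\begin{proof}
The following identities can be checked one cluster at a time:
\begin{align}
\hat f_{1,\sigma}(T)&=\sigma^{-1}\sum_{y\in X}\hat f_{0,\sigma}(T,y)\qquad(T\in X^j,\ j\ge1),\notag\\
f_{0,\sigma}&=f_{1,\sigma}+\int_0^\sigma f_{1,u}\,\frac{du}u,\label{eq:down}\\
f_{i+1,\sigma}&=f_{i,\sigma}-\sigma^{-i-1}\int_0^\sigma u^if_{i,u}\,du.\notag
\end{align}
Taking absolute values and exchanging the order of integration gives, respectively,
\[
I_{1,j}\le I_{0,j+1},\qquad I_{0,j}\le\frac j{j-1}I_{1,j}\quad(j\ge2),\qquad I_{i+1,j}\le\Big(1+\frac1{i+j}\Big)I_{i,j}.
\]
By~\eqref{eq:integral}, the first two give $d_j\le d_{j+1}$ for $j\ge2$.
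Hence $I_{0,j}\le d_t$ for $2\le j\le t$, and $I_{1,1}\le I_{0,2}\le d_t$.
The third gives $I_{2,1}\le\frac32I_{1,1}$, and $I_{2,j}\le\frac{j+2}jI_{0,j}$ for $j\ge2$.
\end{proof}

The last preliminary controls large tuples by small ones.
A small set can have arbitrarily many extensions in $X$, so we must bound how often it is used in terms of the cluster sizes alone.

\begin{lem}\label{lem:reduce}
Let $v\ge0$ and $\sigma\ge1$.
Let $h$ be $v$-admissible and supported on sets of size at most $\sigma$, and put
\[
G_j=\sigma^{-j}\sum_{T\subseteq X,\ |T|=j}|\hat h(T)|.
\]
For every $j\ge v+2$,
\[
G_j\le(v+3)\sum_{i=1}^{j-1}3^iG_i.
\]
In particular, if $G_1=\dots=G_{v+1}=0$, then $h=0$.
\end{lem}
\begin{proof}
Let $\cF=\{E:h(E)<0\}$.
Call a pair $(P,R)$ of disjoint sets an \textit{obstruction} if $|P|+|R|\le v+1$, no member of $\cF$ contains $P$ and avoids $R$, and $R$ is minimal with this property for the given $P$.
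Since no set of size $v+1$ is shattered, every set $T$ of size $j$ contains $P\cup R$ for some obstruction.
Fix one for each $T$.

We claim that, for fixed $P$, $U$ and $\ell$,
\begin{equation}\label{eq:branch}
\big|\{R\supseteq U:(P,R)\text{ is an obstruction and }|R\setminus U|=\ell\}\big|\le\sigma^\ell.
\end{equation}
This is clear for $\ell=0$.
If $\ell\ge1$ and such an $R$ exists, then by minimality some $A\in\cF$ contains $P$ and avoids $U$.
Every such $R$ contains one of the at most $\sigma$ objects of $A$.
Adding that object to $U$ proves~\eqref{eq:branch} by induction.

For disjoint $Q$ and $R$, let $h(Q;R)$ be the sum of $h(E)$ over the sets $E$ that contain $Q$ and avoid $R$.
By inclusion--exclusion, $h(Q;R)=\sum_{U\subseteq R}(-1)^{|U|}\hat h(Q\cup U)$.
If $(P,R)$ is the obstruction of $T$, then every term of $h(T\setminus R;R)$ and of $h(P;R)$ is non-negative.
Thus,
\begin{equation}\label{eq:split}
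|\hat h(T)|\le h(T\setminus R;R)+\sum_{U\subsetneq R}\big|\hat h((T\setminus R)\cup U)\big|.
\end{equation}
We sum this over all $T$ of size $j$.

Consider a set $T'=(T\setminus R)\cup U$ of size $i<j$ in the last sum.
Given $T'$, there are at most $3^i$ choices of the disjoint subsets $P$ and $U$, and then at most $\sigma^{j-i}$ choices of $R$ by~\eqref{eq:branch}.
These determine $T=T'\cup R$.
So the last sum contributes at most $\sigma^j\sum_{i<j}3^iG_i$ in total.

For the first term of~\eqref{eq:split}, fix an obstruction with $|P|+|R|=\ell$.
A set $E$ in the support of $h$ is counted in $h(T\setminus R;R)$ for at most $\sigma^{j-\ell}$ sets $T\supseteq P\cup R$, since $T\setminus(P\cup R)\subseteq E$.
By non-negativity, this obstruction contributes at most
\[
\sigma^{j-\ell}h(P;R)\le\sigma^{j-\ell}\sum_{U\subseteq R}|\hat h(P\cup U)|.
\]
A set of size $i\le v+1$ splits as $P\cup U$ in $2^i$ ways.
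For each of at most $v+2$ values of $\ell$, there are then at most $\sigma^{\ell-i}$ choices of $R$.
So the first term contributes at most $(v+2)\sigma^j\sum_{i\le v+1}2^iG_i$.

Adding the two bounds and using $G_0=0$ proves the inequality.
If $G_1=\dots=G_{v+1}=0$, it gives $\hat h=0$, and so $h=0$ by M\"obius inversion.
\end{proof}

\section{Proof of Theorem~\ref{thm:overlap}}\label{app:overlap}
We match the clusters around one object and below one size at a time, and then combine the results through the test function.

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
By Proposition~\ref{prop:basic} and Lemma~\ref{lem:transfer}, it remains to prove $w\le580\,\eps_t^{1/s}$.
Take $\varphi$ from Lemma~\ref{lem:dual}, and let $\psi(E)=|E|\varphi(E)$.
Then $0\le\psi(E)\le|E|^2$, and by monotonicity
\begin{equation}\label{eq:psi}
\psi(B)-\psi(A)\le\psi(B)-\psi(A\cap B)\le2|B|\,|B\setminus A|.
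\end{equation}
For $x\in X$ and $\sigma>0$, let $\cC_{x,\sigma}$ and $\cD_{x,\sigma}$ consist of the clusters that contain $x$ and have size at most $\sigma$.
Let $g_{x,\sigma}=\one_{\cD_{x,\sigma}}-\one_{\cC_{x,\sigma}}$, and define
\[
\rho_\cD(x,\sigma)=\sigma^{-2}\sum_{B\in\cD_{x,\sigma}}|B|,
\qquad
\theta(x,\sigma)=\min\Big\{1,\ \sum_{j=0}^s\sigma^{-j}\sum_{T\in X^j}|\hat f_{0,\sigma}(x,T)|\Big\}.
\]
Define $\rho_\cC$ in the same way as $\rho_\cD$.

\medskip
\textbf{Step 1: a local bound.}
We claim that
\begin{equation}\label{eq:local}
\ip{g_{x,\sigma}}\psi\le36\,\sigma^3\rho_\cD(x,\sigma)\,\theta(x,\sigma)^{1/s}.
\end{equation}
Both sides vanish if $\sigma<1$, so let $\sigma\ge1$.
The left side is at most $\sum_{B\in\cD_{x,\sigma}}|B|^2\le\sigma^3\rho_\cD$, so we may assume that $18\theta^{1/s}<1$.
The term $j=0$ in $\theta$ is an integer, so it vanishes.
Hence $|\cD_{x,\sigma}|=|\cC_{x,\sigma}|\le k<2^s$.

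Take any $\delta$ with $18\theta^{1/s}<\delta\le1$.
Let $m=3s/\delta$, $p=\min\{1,m/\sigma\}$ and $Y=Y_p$.
We consider two bad events.

The first is that $\hat f_{0,\sigma}(T\cup\{x\})\ne0$ for some set $T\subseteq Y$ with $1\le|T|\le s$.
These values are integers, and a set of size $j$ has $j!$ orderings.
Since $m\ge s$, this event has probability at most
\[
\sum_{j=1}^s\frac{m^j}{j!}\,\sigma^{-j}\sum_{T\in X^j}|\hat f_{0,\sigma}(x,T)|\le\frac{m^s}{s!}\,\theta\le\Big(\frac{3e}\delta\Big)^s\theta<\Big(\frac{3e}{18}\Big)^s<\frac12.
\]

The second is that $Y$ avoids $B\setminus A$ for some $A\in\cC_{x,\sigma}$ and $B\in\cD_{x,\sigma}$ with $|B\setminus A|>\delta\sigma$.
This is impossible if $p=1$, and otherwise has probability at most $k^2e^{-3s}<(4/e^3)^s<1/2$.

Fix $Y$ for which neither event occurs, and let $h=(g_{x,\sigma})_Y$.
This function sums to $0$ and is negative on fewer than $2^s$ sets, so it is $(s-1)$-admissible.
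We have $\hat h(T)=\hat f_{0,\sigma}(T\cup\{x\})$ for $T\subseteq Y$, and $\hat h(T)=0$ for other $T$.
Thus $\hat h$ vanishes on all sets of size at most $s$, and $h=0$ by Lemma~\ref{lem:reduce}.
So there is a bijection between $\cC_{x,\sigma}$ and $\cD_{x,\sigma}$ that preserves traces on $Y$.
Each matched pair $(A,B)$ has $|B\setminus A|\le\delta\sigma$, and~\eqref{eq:psi} gives $\ip{g_{x,\sigma}}\psi\le2\delta\sigma^3\rho_\cD$.
Letting $\delta$ decrease to $18\theta^{1/s}$ proves~\eqref{eq:local}.

\medskip
\textbf{Step 2: the average local error.}
We claim that
\begin{equation}\label{eq:average}
\sum_x\int_0^\infty\rho_\cD\,\theta\,d\sigma\le4^sd_t.
\end{equation}
Since $\rho_\cD=\rho_\cC+\hat f_{1,\sigma}(x)/\sigma$ and $\theta\le1$, replacing $\rho_\cD$ by $\rho_\cC$ changes the left side by at most $I_{1,1}$.
The overlap bound gives
\[
\rho_\cC(x,\sigma)\le k/\sigma\qquad\text{and}\qquad\int_0^\infty\rho_\cC(x,\sigma)\,d\sigma=|\{C\in\cC:x\in C\}|\le k.
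\]
By the first of these, the term of $\theta$ with index $j\ge1$ contributes at most $kI_{0,j+1}$.
For $j=0$, identity~\eqref{eq:down} gives
\[
|\hat f_{0,\sigma}(x)|\le|\hat f_{1,\sigma}(x)|+\int_0^\infty|\hat f_{1,u}(x)|\,\frac{du}u,
\]
so this term contributes at most $2kI_{1,1}$.
Since $t\ge s+1$, Lemma~\ref{lem:hardy} bounds the total by
\[
(1+2k+ks)\,d_t\le(2^s-1)(s+3)\,d_t\le4^sd_t.
\]

\medskip
\textbf{Step 3: combining the bounds.}
Each cluster $E$ is counted at $|E|$ objects $x$, and $\int_{|E|}^\infty2\sigma^{-3}d\sigma=|E|^{-2}$.
Therefore,
\[
\ip f\varphi=\sum_x\int_0^\infty2\sigma^{-3}\ip{g_{x,\sigma}}\psi\,d\sigma\le72\sum_x\int_0^\infty\rho_\cD\,\theta^{1/s}\,d\sigma.
\]
We have $\sum_x\int_0^\infty\rho_\cD\,d\sigma=M(\cD)\le M$.
By H\"older's inequality and~\eqref{eq:average},
\[
\ip f\varphi\le72\,M^{1-1/s}(4^sd_t)^{1/s}=288\,M\eps_t^{1/s}.
\]
Lemma~\ref{lem:dual} now gives $w\le\eps_t+576\,\eps_t^{1/s}\le580\,\eps_t^{1/s}$.
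\end{proof}

\section{Proof of Theorem~\ref{thm:vc}}\label{app:vc}
With unbounded overlap, a small relative error need not make any two counts equal, so the integrality argument above is not available.
Lemma~\ref{lem:sample} replaces it.
We first prove the counting fact behind that lemma.

\begin{lem}\label{lem:edges}
Let $\cA,\cB\subseteq2^X$, where $\cA$ shatters no set of size $v+1$.
There are at most $v|\cA|+(v+1)|\cB|$ pairs $(A,B)\in\cA\times\cB$ with $|A\sd B|\le1$.
\end{lem}
\begin{proof}
To \textit{shift} a family at $y$, replace each member $E\ni y$ by $E\setminus\{y\}$, unless that set is already a member.
This preserves the size of the family.
It also creates no new shattered set $T$.
Indeed, the traces on $T$ do not change if $y\notin T$.
If $y\in T$, each trace containing $y$ comes from a set $E$ such that both $E$ and $E\setminus\{y\}$ were members before the shift.

Shift $\cA$ and $\cB$ at $y$ simultaneously, and group the sets into lines $\{U,U\cup\{y\}\}$ with $y\notin U$.
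The number of counted pairs within a line does not change.
Sets on different lines, with bases $U$ and $U'$, are counted exactly when $|U\sd U'|=1$ and they agree on $y$.
If the first line has $a$ members of $\cA$ and the second has $b$ members of $\cB$, there are at most $\min\{a,b\}$ such pairs before the shift, and exactly that many afterwards.
So the count does not decrease.

If $\cA$ is not closed under subsets, some shift decreases $\sum_{A\in\cA}|A|$.
We may therefore assume that $\cA$ is closed under subsets, so its members have size at most $v$.
Each $A$ is then in at most $v$ counted pairs with $B\subsetneq A$.
Each $B$ is in at most $v+1$ counted pairs with $A\subseteq B$: there are $|B|+1$ candidates for $A$, the candidate $B$ is excluded if $|B|=v+1$, and all are excluded if $|B|>v+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix $Y\subseteq X$ and let $g=h_Y$.
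Each set on which $g$ is negative is the trace of a set on which $h$ is negative, so $g$ is $v$-admissible.
Deleting an object from $Y$ adds the values of $g$ in pairs, and loses norm only when the two signs are opposite.
Thus,
\[
\sum_{y\in Y}\big(\|h_Y\|-\|h_{Y\setminus\{y\}}\|\big)=2\sum_{\substack{|A\sd B|=1\\g(A)<0<g(B)}}\min\{-g(A),g(B)\}.
\]
Apply Lemma~\ref{lem:edges} to $\cA_u=\{A:g(A)<-u\}$ and $\cB_u=\{B:g(B)>u\}$.
The positive and negative parts of $g$ both have norm $\|g\|/2$, so the right side is at most
\[
2\int_0^\infty\big(v|\cA_u|+(v+1)|\cB_u|\big)\,du=(2v+1)\|h_Y\|.
\]
Let $N(p)=\E\|h_{Y_p}\|$.
Differentiating with respect to each object's inclusion probability gives
\[
pN'(p)=\E\sum_{y\in Y_p}\big(\|h_{Y_p}\|-\|h_{Y_p\setminus\{y\}}\|\big)\le(2v+1)N(p).
\]
Hence $N(p)/p^{2v+1}$ is non-increasing on $(0,1]$.
\end{proof}

Next, we treat a single scale.
A very sparse sample essentially sees only small tuples, a dense sample nearly determines the clusters, and Lemma~\ref{lem:sample} connects the two.

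\begin{lem}\label{lem:scale}
Let $v\ge1$ and $0<\gamma<1/(2v+2)$.
Let $h$, $\sigma$ and $G_j$ be as in Lemma~\ref{lem:reduce}, and put $G=G_1+\dots+G_{v+1}$.
There is a constant $c_0=c_0(v,\gamma)$ such that, for every test function $\varphi$,
\[
\ip h\varphi\le c_0\,\sigma\,\|h\|^{1-\gamma}G^\gamma.
\]
\end{lem}
\begin{proof}
If $G=0$, then $h=0$ by Lemma~\ref{lem:reduce}.
Otherwise, scale $h$ so that $\|h\|=1$.
Then $\ip h\varphi\le\sigma$, so we may assume that $0<G<1$.
Fix an integer $r\ge2$ with $\frac1{2v+2}-\frac{2v+1}r\ge\gamma$, and let
\[
m=G^{-1/(2v+2)},\qquad\eta=G^{1/r},\qquad p=\min\{1,m/\sigma\},\qquad q=\frac\eta{2\sigma}\le p.
\]
Implicit constants below depend only on $v$ and $\gamma$.

\medskip
\textbf{Step 1: the sparse sample.}
For $U\subseteq Y$, inclusion--exclusion gives
\[
h_Y(U)=\sum_{U\subseteq T\subseteq Y}(-1)^{|T\setminus U|}\hat h(T),
\]
so $\|h_Y\|\le\sum_{T\subseteq Y}2^{|T|}|\hat h(T)|$.
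Taking expectations, $\E\|h_{Y_q}\|\le\sum_{j\ge1}\eta^jG_j$.
By Lemma~\ref{lem:reduce}, the terms with $j<r$ sum to $\bigO(G)$.
For every $j$, we also have $G_j\le\sigma^{-j}\sum_E|h(E)|\binom{|E|}j\le1/j!$.
So the terms with $j\ge r$ sum to at most $\eta^r=G$, and $\E\|h_{Y_q}\|=\bigO(G)$.

\medskip
\textbf{Step 2: the dense sample.}
Since $p/q\le2m/\eta$, Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:dense}
\E\|h_{Y_p}\|=\bigO\big((m/\eta)^{2v+1}G\big)=\bigO(G^\gamma).
\end{equation}

\medskip
\textbf{Step 3: matching equal traces.}
Let $Y=Y_p$ and $\cF=\{E:h(E)<0\}$.
For a set $B$ with $h(B)>0$, let $z_B$ be the largest size of a set $B\setminus A$, with $A\in\cF$, that avoids $Y$.
Put $z_B=0$ if there is none.
Among the sets with any given trace on $Y$, match as much positive mass of $h$ as possible with negative mass.
Matching a unit of mass at $B$ with a unit at $A$ contributes $\varphi(B)-\varphi(A)\le|B\setminus A|\le z_B$ to $\ip h\varphi$.
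The unmatched mass is $\|h_Y\|$, and $0\le\varphi\le\sigma$ on the support of $h$.
Hence
\begin{equation}\label{eq:couple}
\ip h\varphi\le\sigma\|h_Y\|+\sum_{B:\,h(B)>0}h(B)\,z_B.
\end{equation}

It remains to bound $\E z_B$.
If $p=1$, then $z_B=0$, so suppose that $p=m/\sigma<1$.
Let $Y'$ be an independent copy of $Y$, and let $H=(Y\cup Y')\cap B$.
Let $z'$ be the largest size of a set $H\setminus A$, with $A\in\cF$, that avoids $Y$, or $0$ if there is none.
Considering the set that attains $z_B$ shows that $\E[z'\mid Y]\ge pz_B$.

Given $H$, its objects belong to $Y$ independently, each with probability $1/(2-p)\ge1/2$.
By Sauer's lemma~\cite{sauer}, a family of VC dimension at most $v$ has at most $(|H|+1)^v$ traces on $H$.
So $\Pr(z'\ge\ell\mid H)\le\min\{1,(|H|+1)^v2^{-\ell}\}$.
Summing over $\ell\ge1$ gives $\E[z'\mid H]\le v\log_2(|H|+1)+2$.
Since $\E|H|\le2m$, Jensen's inequality gives
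\[
\E z_B\le\sigma\,\frac{v\log_2(2m+1)+2}m=\bigO(\sigma G^\gamma).
\]
Taking expectations in~\eqref{eq:couple} and using~\eqref{eq:dense} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
As before, it remains to prove the upper bound on $w$.
Take $\varphi$ from Lemma~\ref{lem:dual}.
Since $\int_a^\infty2\sigma^{-1}(a/\sigma)^2d\sigma=1$ for $a>0$, and $\varphi(\emptyset)=0$,
\[
\ip f\varphi=\int_1^\infty\frac2\sigma\,\ip{f_{2,\sigma}}\varphi\,d\sigma.
\]
The function $f_{2,\sigma}$ sums to $0$, is supported on sets of size at most $\sigma$, and is negative only on members of $\cC\cup\{\emptyset\}$.
So Lemma~\ref{lem:scale} applies to it; let $G(\sigma)$ be the corresponding value of $G$.
By Lemma~\ref{lem:hardy} and $t\ge v+1$,
\[
\int_1^\infty G(\sigma)\,d\sigma\le\sum_{j=1}^{v+1}I_{2,j}\le2(v+1)\,d_t.
\]
The value at $\emptyset$ accounts for at most half of $\|f_{2,\sigma}\|$, so
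\[
\int_1^\infty\|f_{2,\sigma}\|\,d\sigma\le2\sum_{E\in\cC\cup\cD}\int_{|E|}^\infty\frac{|E|^2}{\sigma^2}\,d\sigma\le2M.
\]
Lemma~\ref{lem:scale} and H\"older's inequality now give
\[
\ip f\varphi\le2c_0\,(2M)^{1-\gamma}\big(2(v+1)d_t\big)^\gamma=4c_0(v+1)^\gamma M\eps_t^\gamma.
\]
By Lemma~\ref{lem:dual}, $w\le\big(1+8c_0(v+1)^\gamma\big)\eps_t^\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counts}]
Apply Lemma~\ref{lem:scale} to $h=f_{0,\sigma}$ and the test function of Lemma~\ref{lem:dual}.
Here $\ip h\varphi=\ip f\varphi$, $\|h\|\le2Z$, and $G$ is the sum in the statement.
Also $M(\cC)-M(\cD)\le\sigma G_1$ and $G_1\le\min\{Z,G\}\le Z^{1-\gamma}G^\gamma$.
Lemma~\ref{lem:dual} therefore gives $W\le(1+4c_0)\,\sigma Z^{1-\gamma}G^\gamma$.
\end{proof}

\end{document}
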